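# Twice the Budget: The Dimension of Convex Surrogates for Set-Valued Classification with Label-Dependent Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set-valued classifier pays for each true label it misses, and pays a cost $\lambda_k$ for each label $k$ it outputs. The standard consistent method learns one score per label. We ask how few scores a consistent convex method can use, when the costs are arbitrary and each instance has at most $s$ true labels. Let $N$ be the largest number of labels whose costs sum to less than $2s$. We prove that the convex calibration dimension is $N-1$ or $N$, and that deciding which is NP-hard. Dimension $N$ is attained by $N$ separate scalar regressions. In particular, the Hamming loss with $s$-sparse label sets needs at most $4s-1$ scores, whatever the number $K$ of labels. For all costs at most $1/2$, we also determine up to absolute constants the dimension needed by bounded surrogates with a linear regret bound. For the sparse Hamming loss it is of order $s\log(eK/s)$.

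## 1 Introduction

Returning a set of labels is natural when classes are easily confused, and necessary when an instance has several correct labels. In both cases the optimal rule typically compares the conditional probability of each label with a threshold. A constraint on the expected size leads to a common threshold (Denis and Hebiri, 2017). Class-wise coverage constraints lead to one threshold per label (Sadinle et al., 2019), as do the weighted losses used for rare labels.

These rules are usually learned by minimizing a convex surrogate with one output per label. With very many labels, of which only a few are relevant to each instance, one would like far fewer outputs. The least number compatible with Bayes consistency is the *convex calibration dimension* of Ramaswamy and Agarwal (2016). For ordinary multiclass classification it is $K-1$, so essentially no compression is possible.

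This paper determines that dimension for set-valued classification, up to one unit. We make no assumption on the noise or on the dependence between labels, and we require no symmetry between labels.

### 1.1 Related Work

Ramaswamy and Agarwal (2016) bound the convex calibration dimension from above by the affine dimension of the loss matrix, which is $K-1$ or $K$ here. Their lower bound, refined by Finocchiaro et al. (2021), examines a decision region around a single distribution. Finocchiaro et al. (2020) study the subclass of surrogates given by embeddings. Zhang (2026a,b) proves lower bounds for the multi-label $F_1$ and Jaccard losses.

The closest positive result is due to Ramaswamy et al. (2015). For multiclass classification with abstention cost $\alpha\le 1/2$, they give a calibrated surrogate of dimension $\lceil\log_2K\rceil$ with a linear regret bound, and they leave $\alpha>1/2$ open. In our terms, their problem has one true label, at most one predicted label and equal costs $1-\alpha$. Agarwal and Agarwal (2015), who use quantiles, and Nueve et al. (2024) reduce the dimension of multiclass classification under low-noise conditions.

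In multi-label learning, Hsu et al. (2009) regress on $O(s\log K)$ random projections of the label vector. Their guarantee contains a term measuring how far the conditional mean is from being sparse. This term need not vanish even when every observed label set is sparse. Related reductions use group testing (Ubaru and Mazumdar, 2017) and count-min sketches (Medini et al., 2019). We know of no earlier convex surrogate of dimension $o(K)$ that is calibrated for the sparse Hamming loss when $s\ge2$, and of no sharp bounds for label-dependent costs.

Several of our tools are classical.

- The main lower bound follows the proof of the topological Radon theorem (Bajmóczy and Bárány, 1979).
- That quantiles locate frequent items is folklore in data streams.
- Section 4 uses weighted versions of two properties of expanders: list recovery (see Indyk et al., 2010) and the $\ell_1$ restricted isometry property (Berinde et al., 2008).
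- The lower bound of Section 4 is a volume argument in the style of Danzer and Grünbaum (1962).

### 1.2 Main contributions

We obtain four results. **i)** For every cost vector and every sparsity level, the convex calibration dimension is $N-1$ or $N$, and distinguishing the two cases is NP-hard. **ii)** We give an explicit separable surrogate of dimension $N$, together with a regret bound. **iii)** For equal costs and any family of label sets closed under taking subsets, the dimension is within a factor $7$ of the largest number of labels that can exceed their cost simultaneously. **iv)** For bounded surrogates with a linear regret bound, we prove upper and lower bounds that match up to absolute constants.

### 1.3 Paper Outline

Section 2 defines the problem and states the characterization. Section 3 constructs the separable surrogate and extends it to other families of label sets. Section 4 treats bounded surrogates, and Section 5 lists what remains open. All proofs are in the Appendix.

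## 2 General Framework

### 2.1 Statistical setting

Let $K\ge2$ and $1\le s\le K$ be integers, and write $[K]=\{1,\dots,K\}$. We identify subsets of $[K]$ with their indicator vectors. Unless stated otherwise, the outcome belongs to
$$\mathcal Y=\{y\subseteq[K]:1\le|y|\le s\}.$$
The case $s=1$ is multiclass classification.

Labels are numbered so that their costs satisfy $0<\lambda_1\le\dots\le\lambda_K<1$, and we write $\lambda(\Gamma)=\sum_{k\in\Gamma}\lambda_k$. Predictions belong to a family $\mathcal A\subseteq2^{[K]}$ that contains all singletons and is closed under taking subsets. The loss is
$$\ell(\Gamma,y)=\sum_{k\notin\Gamma}y_k+\lambda(\Gamma).\tag{1}$$

Let $p$ be a distribution on $\mathcal Y$, thought of as the conditional law of the outcome given the covariates, and let $\eta=\mathbb E_p[y]$. A prediction is optimal if and only if it maximizes $\sum_{k\in\Gamma}(\eta_k-\lambda_k)$ over $\mathcal A$. We call label $k$ *heavy* if $\eta_k>\lambda_k$, and we denote the set of heavy labels by $\Gamma^*$. Note that $\lambda(\Gamma^*)<s$.

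For any loss, the *regret* of a prediction is its expected loss minus the infimum of the expected loss. When $\mathcal A=2^{[K]}$,
$$\operatorname{reg}_\ell(\Gamma,p)=\sum_{k\in\Gamma\triangle\Gamma^*}|\eta_k-\lambda_k|.\tag{2}$$
In that case, multiplying the terms of each label in (1) by a positive weight leaves the optimal predictions unchanged. Our results on calibration therefore cover weighted Hamming losses too.

**Definition 2.1** (Ramaswamy and Agarwal, 2016). A *convex surrogate of dimension $d$* is a function $L:\mathcal C\times\mathcal Y\to[0,\infty)$, where $\mathcal C\subseteq\mathbb R^d$ is convex and each $L(\cdot,y)$ is convex. It is *calibrated* if there is a link $\widehat\Gamma:\mathcal C\to\mathcal A$ such that, for every $p$,
$$\inf\{\operatorname{reg}_L(u,p):\ \operatorname{reg}_\ell(\widehat\Gamma(u),p)>0\}>0.$$
The least dimension of a calibrated convex surrogate is denoted by $\operatorname{CCdim}(\ell)$.

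### 2.2 Optimal dimension

Define
$$N=\max\{n\le K:\ \lambda_1+\dots+\lambda_n<2s\}.$$
Since all costs are below one, $N\ge2$.

**Theorem 2.2** (Characterization). *For every $s$, every cost vector and every family $\mathcal A$ as above,*
$$N-1\le\operatorname{CCdim}(\ell)\le N.$$

The heavy labels of one distribution fit in a budget of $s$. The dimension is governed by twice this budget, because a surrogate must keep *pairs* of distributions apart. The next statement makes this precise, and gives the lower bound of Theorem 2.2 with $T=[N]$.

**Proposition 2.3.** *Let $T\subseteq[K]$ with $|T|\ge2$. Suppose that no two disjoint subsets of $T$ both have cost at least $s$. Then $\operatorname{CCdim}(\ell)\ge|T|-1$.*

Both values in Theorem 2.2 occur. No polynomial-time rule selects the right one unless P = NP.

**Proposition 2.4.** *Given rational costs written in binary, it is NP-hard to decide whether $\operatorname{CCdim}(\ell)=N-1$. This holds already for $s=1$ and $\mathcal A=2^{[K]}$.*

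**Examples.**

1. *Sparse Hamming loss.* If every cost is $1/2$, then $2\ell(\Gamma,y)=|\Gamma\triangle y|+|y|$. For all $K\ge4s-1$, the dimension is $4s-2$ or $4s-1$.
2. *Graded costs.* If $s=1$ and $\lambda_k=k/(2K)$, the dimension is $\sqrt{8K}+O(1)$. A bound using only the smallest cost would give no compression here.
3. *Abstention.* Take $s=1$, equal costs $1-\alpha$ and $\mathcal A=\{\Gamma:|\Gamma|\le1\}$. Up to an additive constant, (1) is the abstain loss with cost $\alpha$. Its dimension is below $2/(1-\alpha)$ for every $\alpha\in(0,1)$, including the range left open by Ramaswamy et al. (2015).

## 3 A Separable Surrogate

The construction in this section applies to any finite outcome space contained in $\{y\in[0,1]^K:\sum_ky_k\le s\}$.

### 3.1 Procedure

For a vector $\eta$, spread the mass $\eta_k$ uniformly on the cell $[k-1,k]$, and let
$$F_\eta(a)=\sum_{k=1}^K\eta_k\min\{1,(a-k+1)_+\}$$
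be the cumulative mass. Two points of the graph of $F_\eta$ in the same cell reveal its slope $\eta_k$. Each coordinate of the surrogate will learn one point of this graph, namely its intersection with a fixed monotone curve.

Set $\tau_j=(\lambda_1+\dots+\lambda_j)/2$ for $0\le j\le K$, so that $\tau_j<s$ exactly when $j\le N$. For $j\in[N]$, the $j$-th curve is
$$a_j(v)=\max\{v,j\},\qquad b_j(v)=\tau_j+(j-v)_+-(v-K)_+,\qquad v\in\mathbb R.$$
It descends vertically at abscissa $j$, runs horizontally at height $\tau_j$, and descends again beyond $K$. On its horizontal part it learns a quantile. On its vertical part it learns the total mass of the $j$ cheapest labels. The vertical part prevents a cheap label of large mass from using up many coordinates.

The surrogate is defined on $\mathbb R^N$ by
$$L(u,y)=\sum_{j=1}^N\left(c_{j,y}+\int_0^{u_j}\big[F_y(a_j(v))-b_j(v)\big]\,dv\right).\tag{3}$$
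Each integrand is nondecreasing and tends to $\pm\infty$ as $v\to\pm\infty$. Hence each summand is convex and has a minimum. We choose $c_{j,y}$ so that this minimum is zero.

> **Algorithm 1: link function.** The input is $u\in\mathbb R^N$.
>
> **Step 1.** Set $(a_0,b_0)=(0,0)$, and $(a_j,b_j)=(a_j(u_j),b_j(u_j))$ for $j\in[N]$.
>
> **Step 2.** Call label $k$ *bracketed* if, for some $j\in[N]$,
> $$k-1\le a_{j-1},\qquad a_{j-1}+\lambda_1/4\le a_j\le k.$$
> Using the least such $j$, set $\widehat\eta_k=(b_j-b_{j-1})/(a_j-a_{j-1})$.
>
> **Step 3.** Among the members of $\mathcal A$ that contain only bracketed labels, return a set $\widehat\Gamma(u)$ maximizing $\sum_{k\in\Gamma}(\widehat\eta_k-\lambda_k)$.

Each index $j$ brackets at most one label, so Steps 1 and 2 take $O(N)$ operations.

### 3.2 Regret bound

**Theorem 3.1** (Regret control). *For all $u\in\mathbb R^N$ and all $p$,*
$$\operatorname{reg}_\ell(\widehat\Gamma(u),p)\le\frac{23N}{\lambda_1}\sqrt{\operatorname{reg}_L(u,p)}.$$

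Since $\mathcal A$ is finite, this implies calibration and completes Theorem 2.2. By Jensen's inequality, the same bound holds for excess risks averaged over the covariates. The $N$ coordinates in (3) can be trained independently.

**Remark 3.2.** The proof also works when the loss and Step 3 use any costs $\lambda'_k\ge\lambda_k$. Thresholds can therefore be raised after training. For example, under a continuity assumption, the optimal classifier with expected size and demographic parity constraints uses one threshold per label and group (Cohen et al., 2025, Theorem 2.2). A single fit of (3) is consistent for every such rule whose thresholds are at least the $\lambda_k$.

### 3.3 Other families of label sets

Now let $\mathcal Y$ be any family of subsets of $[K]$ with a nonempty member, and let $\mathcal A=2^{[K]}$. Define
$$V=\max_p\sum_{k=1}^K\min\{1,\eta_k/\lambda_k\},\qquad r=\max_p|\Gamma^*|.$$
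The quantity $V$ is a fractional version of $r$, and is the value of a linear program.

**Corollary 3.3.** *We always have $\operatorname{CCdim}(\ell)\le2V$. If $\mathcal Y$ is closed under taking subsets and the costs are equal, then*
$$r\le\operatorname{CCdim}(\ell)\le7r.$$

## 4 A two-step surrogate with bounded range

The coordinates in (3) encode label indices, so the range of the loss grows with $K$. Generalization bounds depend on this range. We now ask what dimension is needed when both the range and the regret constant are controlled. In this section $\mathcal Y$ is as in Section 2.1 and $\mathcal A=2^{[K]}$.

**Definition 4.1.** A convex surrogate with a link is *$B$-stable* if, for all $u$, $y$ and $p$,
$$0\le L(u,y)\le Bs\qquad\text{and}\qquad\operatorname{reg}_\ell(\widehat\Gamma(u),p)\le\operatorname{reg}_L(u,p).$$

The factor $s$ is the scale of the target loss, since $\ell(\Gamma^*,y)\le2s$. A stable surrogate is calibrated. The quantity that replaces $N$ is
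$$H=\max_{k\in[K]}\ m_k\log\frac{ek}{m_k},\qquad m_k=\min\Big\{k,\frac s{\lambda_k}\Big\}.$$
Taking $k=1$ shows that $H\ge1$.

### 4.1 Description of the procedure

The surrogate has two parts, which are minimized jointly. The first selects a short list containing the heavy labels. The second takes an exact decision on each listed label. Both rely on the following map.

**Lemma 4.2.** *Let $D=\lceil72H\rceil$ and $n_k=\lceil2H\lambda_k/s\rceil$, and write $n(S)=\sum_{k\in S}n_k$. There exist a set $J\subseteq[K]$ omitting at most $H+D$ labels, an integer $q=O(D)$, and buckets $\beta(k,1),\dots,\beta(k,n_k)\in[q]$ for each $k\in J$, such that the map*
$$(Mu)_k=\frac1{n_k}\sum_{i=1}^{n_k}u_{\beta(k,i)},\qquad k\in J,$$
*has the following properties.*

*(i) For every $k\in J$, we have $n_k\le3H\lambda_k/s$.*

*(ii) If $u\in[0,1]^q$ and $\|u\|_1\le D/8$, then $S(u)=\{k\in J:(Mu)_k>1/2\}$ satisfies $n(S(u))\le D$.*

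*(iii) If $S\subseteq J$ and $n(S)\le D$, then every vector of $[-1/2,1/2]^S$ equals $(Mw)_S$ for some $w\in[-1,1]^q$.*

**Labels in $J$.** These labels share the variables $u\in[0,1]^q$, with $\|u\|_1\le D/8$, and $w\in[-1,1]^q$. Define the affine functions
$$g_k=(Mu)_k,\qquad G_k=6g_k-5,\qquad t_k=G_k/2+(Mw)_k,$$
and the convex piecewise linear loss
$$L_J=13s+\frac{2s}H\|u\|_1+\sum_{k\in J}\lambda_k(t_k)_+-\sum_{k\in J}y_k\big(12g_k+\min\{G_k,t_k\}\big).\tag{4}$$
For a label outside the list $S(u)$, we have $G_k\le-2$, and hence $G_k\le t_k\le0$. Its terms in (4) then do not depend on $w$. This is why hash collisions with unlisted labels cause no bias.

**Remaining labels.** Each $k\notin J$ has its own variable $t_k\in[0,1]$, subject to $\sum_{k\notin J}\lambda_kt_k\le s$. The corresponding loss is
$$L_0=s+\sum_{k\notin J}(\lambda_k-y_k)t_k.$$

The full surrogate is $L=2(L_J+L_0)$, with link $\widehat\Gamma=\{k:t_k\ge1/2\}$.

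### 4.2 Statistical properties

**Theorem 4.3** (Dimension of stable surrogates). *There are absolute constants $c,C>0$ such that the following holds.*

*(i) The surrogate of Section 4.1 is $200$-stable and has dimension at most $CH$.*

*(ii) If $\lambda_K\le1/2$ and $B\ge2$, every $B$-stable convex surrogate has dimension at least $cH/\log B$.*

For a fixed $B\ge200$ and costs at most $1/2$, the optimal dimension is therefore $\Theta(H)$. The table compares the two regimes.

| Costs | Calibrated | Stable |
|---|---|---|
| $\lambda_k=\lambda\le1/2$, with $K\ge2s/\lambda$ | $2s/\lambda+O(1)$ | $\Theta\big(\frac s\lambda\log\frac{eK\lambda}s\big)$ |
| Hamming loss, with $K\ge4s$ | $4s-2$ or $4s-1$ | $\Theta\big(s\log\frac{eK}s\big)$ |
| $\lambda_k=k/(2K)$, with $s=1$ | $\sqrt{8K}+O(1)$ | $\Theta(\sqrt K)$ |

For the Hamming loss, the compressed-sensing dimension thus suffices for exact calibration, with no sparsity assumption on the conditional mean.

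## 5 Conclusion

The number of scores needed for consistent set-valued classification is, up to one, the number of labels that fit in a budget of $2s$. Requiring a bounded range and a linear regret bound raises it to order $H$.

Three questions remain. We do not determine the last unit for particular families such as the sparse Hamming loss. We do not know the exact trade-off when $B$ grows with $K$, and our constant $C$ is very large. Finally, calibration concerns minimization over all measurable functions. How well restricted model classes approximate the optimal scores is a separate problem.

## References

- A. Agarwal and S. Agarwal. On consistent surrogate risk minimization and property elicitation. *COLT*, 2015.
- E. G. Bajmóczy and I. Bárány. On a common generalization of Borsuk's and Radon's theorem. *Acta Math. Acad. Sci. Hungar.*, 1979.
- R. Berinde, A. Gilbert, P. Indyk, H. Karloff and M. Strauss. Combining geometry and combinatorics: a unified approach to sparse signal recovery. *Allerton*, 2008.
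- E. H. Cohen, C. Denis and M. Hebiri. Set to be fair: demographic parity constraints for set-valued classification. arXiv:2510.04926, 2025.
- L. Danzer and B. Grünbaum. Über zwei Probleme bezüglich konvexer Körper von P. Erdős und von V. L. Klee. *Math. Z.*, 1962.
- C. Denis and M. Hebiri. Confidence sets with expected sizes for multiclass classification. *JMLR*, 2017.
- J. Finocchiaro, R. Frongillo and B. Waggoner. Embedding dimension of polyhedral losses. *COLT*, 2020.
- J. Finocchiaro, R. Frongillo and B. Waggoner. Unifying lower bounds on prediction dimension of consistent convex surrogates. arXiv:2102.08218, 2021.
- S. Foucart and H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.
- D. Hsu, S. Kakade, J. Langford and T. Zhang. Multi-label prediction via compressed sensing. *NeurIPS*, 2009.
- P. Indyk, H. Ngo and A. Rudra. Efficiently decodable non-adaptive group testing. *SODA*, 2010.
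- T. Medini, Q. Huang, Y. Wang, V. Mohan and A. Shrivastava. Extreme classification in log memory using count-min sketch. *NeurIPS*, 2019.
- E. Nueve, B. Waggoner, D. Kimpara and J. Finocchiaro. Trading off consistency and dimensionality of convex surrogates for the mode. arXiv:2402.10818, 2024.
- H. G. Ramaswamy and S. Agarwal. Convex calibration dimension for multiclass loss matrices. *JMLR*, 2016.
- H. G. Ramaswamy, A. Tewari and S. Agarwal. Consistent algorithms for multiclass classification with a reject option. arXiv:1505.04137, 2015.
- M. Sadinle, J. Lei and L. Wasserman. Least ambiguous set-valued classifiers with bounded error levels. *JASA*, 2019.
- S. Ubaru and A. Mazumdar. Multilabel classification with group testing and codes. *ICML*, 2017.
- M. Zhang. Exact rank and convex calibration dimension lower bounds for the multi-label F1 loss. arXiv:2608.08399, 2026a.
- M. Zhang. Exponential convex calibration dimension for the multi-label Jaccard measure. arXiv:2608.13549, 2026b.

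# Appendix

Section A collects general tools. Sections B, C and D prove the results of Sections 2, 3 and 4.

## A Technical Results

We use the Borsuk–Ulam theorem: if $d\le n$, every continuous map from the sphere $\mathbb S^n$ to $\mathbb R^d$ takes the same value at two antipodal points. By radial projection, it applies to the unit sphere of any normed space of dimension $n+1$.

**Lemma A.1.** *Let $z\mapsto p(z)$ be a continuous map from $\mathbb S^n$ to the distributions on $\mathcal Y$. Suppose that $p(z)$ and $p(-z)$ never share an optimal prediction. Then $\operatorname{CCdim}(\ell)\ge n+1$.*

*Proof.* Suppose that $L$ is a calibrated convex surrogate of dimension $d\le n$. Write $L(u,p)=\mathbb E_pL(u,y)$ and $L^*(p)=\inf_uL(u,p)$.

Fix $p$ and $\delta\in(0,1)$. Every $p'$ close enough to $p$ satisfies $p'\ge(1-\delta)p$ coordinatewise. Since $L\ge0$, for such $p'$ we have
$$L(u,p')\ge(1-\delta)L(u,p)\qquad\text{for all }u.\tag{5}$$
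Thus $L^*$ is lower semicontinuous. It is also upper semicontinuous, as an infimum of linear functions.

Fix $\varepsilon>0$. The sets $\{p:\operatorname{reg}_L(u,p)<\varepsilon\}$, for $u\in\mathcal C$, form an open cover of the simplex. Take a finite subcover, given by points $u^i$, and a subordinate partition of unity $(\varphi_i)$. The map $f_\varepsilon(p)=\sum_i\varphi_i(p)u^i$ is continuous and takes values in $\mathcal C$. By convexity, $\operatorname{reg}_L(f_\varepsilon(p),p)<\varepsilon$.

The Borsuk–Ulam theorem gives $z_\varepsilon$ with
$$f_\varepsilon(p(z_\varepsilon))=f_\varepsilon(p(-z_\varepsilon))=:u_\varepsilon.$$
Along some sequence $\varepsilon\to0$, the points $z_\varepsilon$ converge to a point $z$. By (5), for either sign and for all small $\varepsilon$ in this sequence,
$$(1-\delta)L(u_\varepsilon,p(\pm z))\le L^*(p(\pm z_\varepsilon))+\varepsilon.$$
Since $L^*$ is continuous and $\delta$ is arbitrary, $\operatorname{reg}_L(u_\varepsilon,p(\pm z))\to0$. By calibration, $\widehat\Gamma(u_\varepsilon)$ is eventually optimal for both $p(z)$ and $p(-z)$. This is a contradiction. ∎

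**Lemma A.2** (Foucart and Rauhut, 2013, Lemma 10.12). *For integers $1\le\rho<n$, there are at least $(n/(4\rho))^{\rho/2}$ subsets of $[n]$ of size $\rho$ whose pairwise intersections have size less than $\rho/2$.*

## B Proofs of Section 2

Theorem 2.2 follows from Proposition 2.3 and Theorem 3.1.

**Proof of Proposition 2.3.** Consider the polytope $P=\{\eta\in[0,1]^K:1\le\sum_k\eta_k\le s\}$. Since $s$ is an integer, its vertices are exactly the elements of $\mathcal Y$. Triangulate $P$ without adding vertices. Barycentric coordinates then assign to each $\eta\in P$, continuously, a distribution on $\mathcal Y$ with mean $\eta$.

The set $\{z\in\mathbb R^T:\sum_kz_k=0,\ \|z\|_1=2\}$ is a sphere of dimension $|T|-2$. For $z$ in this sphere, the positive part $z_+$ is a probability vector. Define
$$\eta(z)=\min\{s,\ 1/\|z_+\|_\infty\}\,z_+,$$
extended by zero outside $T$. This is a continuous map into $P$. Let $p(z)$ be the associated distribution.

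The supports of $\eta(z)$ and $\eta(-z)$ are disjoint subsets of $T$. So one of them, say that of $\eta(z)$, has cost less than $s$. By construction, either $\eta(z)$ has total mass $s$, or one of its coordinates equals $1$. In both cases some label is heavy under $p(z)$. Since singletons belong to $\mathcal A$, the empty set is not optimal for $p(z)$.

An optimal set contains no label of probability zero, because removing such a label lowers the risk. A common optimal set for $p(z)$ and $p(-z)$ would therefore lie in both supports, and would be empty. Hence there is none, and Lemma A.1 applies. ∎

**Proof of Proposition 2.4.** We reduce from the NP-hard problem PARTITION. Given positive integers $\omega_1\le\dots\le\omega_K$, it asks whether they split into two parts of equal sum. We may assume that each is less than half of the total, since the other instances are trivial. Set $s=1$ and $\lambda_k=2\omega_k/\sum_l\omega_l$. The total cost is $2$, so $N=K-1$.

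Suppose that there is no equal split. Then no two disjoint sets both have cost at least $1$. Proposition 2.3 with $T=[K]$ gives $\operatorname{CCdim}(\ell)\ge N$.

Suppose instead that $[K]=T_1\sqcup T_2$ with $\lambda(T_1)=\lambda(T_2)=1$. Fix one label in each part. Let $\mathcal C$ consist of the vectors $u\in\mathbb R^K$ that vanish at these two labels and satisfy $|u_k-u_l|\le1$ whenever $k$ and $l$ are in the same part. This convex set has dimension $K-2$.

For $k\in T_i$, put $t_k=u_k-\min_{l\in T_i}u_l$. As $u$ ranges over $\mathcal C$, the vector $t$ ranges over all points of $[0,1]^K$ that have a zero in each part. For $k\in T_i$, define
$$L(u,\{k\})=1+\sum_l\lambda_lt_l-t_k=1+\sum_l\lambda_lu_l-u_k-\min_{l\in T_{3-i}}u_l.$$
The first expression is nonnegative and the second is convex.

The expected loss is $1+\sum_k(\lambda_k-\eta_k)t_k$. Since $\lambda(\Gamma^*)<1$, the set $\Gamma^*$ misses a label in each part, so its indicator is a feasible value of $t$. Therefore
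$$\operatorname{reg}_L(u,p)=\sum_k|\eta_k-\lambda_k|\,\big|t_k-\mathbf 1\{k\in\Gamma^*\}\big|.$$
By (2), the link $\{k:t_k\ge1/2\}$ has regret at most $2\operatorname{reg}_L(u,p)$. Hence $\operatorname{CCdim}(\ell)\le K-2=N-1$, and equality follows from Proposition 2.3. ∎

## C Proofs of Section 3

Fix $p$ and $u$, and write $F=F_\eta$. This function is nondecreasing, $1$-Lipschitz and bounded by $s$. With the notation of Algorithm 1, set
$$\varepsilon=\max_{0\le j\le N}|F(a_j)-b_j|.$$
For $j\in[N]$, the definition of the curves gives
$$a_j\ge j,\qquad a_j\le K\ \Rightarrow\ b_j\ge\tau_j,\qquad a_j>j\ \Rightarrow\ b_j\le\tau_j.\tag{6}$$

**Lemma C.1.** *If $\varepsilon\le\lambda_1/8$ and $\eta_k>\lambda_k+2\varepsilon$, then label $k$ is bracketed.*

*Proof.* Put $\theta=F(k-1)+\varepsilon$. The assumption on $\eta_k$ reads $\theta+\lambda_k<F(k)-\varepsilon$. We use three consequences of (6).

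(a) *If $1\le j\le k$ and $\tau_j\le\theta+\lambda_k$, then $j\le N$ and $a_j\le k$.* Indeed, $\tau_j<F(k)\le s$ gives $j\le N$. If $a_j>k\ge j$, then $b_j\le\tau_j<F(k)-\varepsilon\le F(a_j)-\varepsilon$. This contradicts the definition of $\varepsilon$.

(b) *If $j\in[N]$ and $\tau_j>\theta$, then $a_j>k-1$.* Otherwise $b_j\ge\tau_j>F(k-1)+\varepsilon\ge F(a_j)+\varepsilon$, which is again a contradiction.

(c) *If $2\le j\le N$, $a_{j-1}>j-1$ and $a_j\le K$, then $a_j-a_{j-1}\ge\lambda_1/4$.* Indeed,
$$F(a_j)-F(a_{j-1})\ge b_j-b_{j-1}-2\varepsilon\ge\tau_j-\tau_{j-1}-2\varepsilon\ge\lambda_1/4,$$
and $F$ is nondecreasing and $1$-Lipschitz.

*Case 1: $\tau_{k-1}\le\theta$.* Then $\tau_k\le\theta+\lambda_k$. By (a) and (6), $k\le N$ and $a_k=k$. If $a_{k-1}=k-1$, then $a_k-a_{k-1}=1$. Otherwise $k\ge2$ and $a_{k-1}>k-1$, so (c) applies. In both situations the index $j=k$ brackets $k$.

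*Case 2: $\tau_{k-1}>\theta$.* Let $j$ be the least index with $\tau_{j-1}>\theta$. Since $\tau_0=0\le\theta$, we have $2\le j\le k$. The costs are sorted, so
$$\tau_j=\tau_{j-2}+\frac{\lambda_{j-1}+\lambda_j}2\le\theta+\lambda_k.$$
By (a), $j\le N$ and $a_j\le k$. By (b), $a_{j-1}>k-1\ge j-1$. By (c), the index $j$ brackets $k$. ∎

**Proof of Theorem 3.1.** Since $F_y$ is linear in $y$, the derivative of the expected $j$-th summand of (3) is $v\mapsto F(a_j(v))-b_j(v)$. It is $1$-Lipschitz. A gradient step of unit step size therefore lowers that summand by at least $(F(a_j)-b_j)^2/2$. Hence
$$\varepsilon\le\sqrt{2\operatorname{reg}_L(u,p)}.\tag{7}$$

Let $\mathcal B$ be the set of bracketed labels, so that $|\mathcal B|\le N$. If $j$ brackets $k$, then $F(a_j)-F(a_{j-1})=\eta_k(a_j-a_{j-1})$. This gives
$$|\widehat\eta_k-\eta_k|\le8\varepsilon/\lambda_1\qquad(k\in\mathcal B).$$
We also have
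$$(\eta_k-\lambda_k)_+\le8\varepsilon/\lambda_1\qquad(k\notin\mathcal B).$$
This follows from Lemma C.1 when $\varepsilon\le\lambda_1/8$. Otherwise the right-hand side exceeds $1$.

Let $\Gamma$ be optimal for $p$. The set $\Gamma\cap\mathcal B$ belongs to $\mathcal A$, so it is a candidate in Step 3. Comparing it with $\widehat\Gamma(u)$ yields
$$\operatorname{reg}_\ell(\widehat\Gamma(u),p)\le\sum_{k\notin\mathcal B}(\eta_k-\lambda_k)_++\sum_{k\in\mathcal B}|\widehat\eta_k-\eta_k|.$$
Since $\lambda(\Gamma^*)<s$, there are at most $N$ heavy labels. Each sum thus has at most $N$ nonzero terms, and the regret is at most $16N\varepsilon/\lambda_1$. We conclude with (7) and $16\sqrt2\le23$. ∎

**Proof of Corollary 3.3.** *General upper bound.* We have $\min\{1,x\}=\min_{\theta\in[0,1]}(\theta x+1-\theta)$. The minimax theorem therefore gives
$$V=\min_{\theta\in[0,1]^K}\Big(W(\theta)+\sum_k(1-\theta_k)\Big),\qquad W(\theta)=\max_{y\in\mathcal Y}\sum_k\frac{\theta_ky_k}{\lambda_k}.$$
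Fix $\delta>0$. Choose $\theta\in(0,1]^K$ with objective at most $V+\delta$, and write $W=W(\theta)>0$. Rescale the outcomes and costs by
$$\widetilde y_k=\frac{\theta_ky_k}{\lambda_kW},\qquad\widetilde\lambda_k=\frac{\theta_k}W.$$
Then $\sum_k\widetilde y_k\le1$. The difference $\mathbb E_p\widetilde y_k-\widetilde\lambda_k$ has the sign of $\eta_k-\lambda_k$, so the optimal sets are unchanged. Labels with $\widetilde\lambda_k\ge1$ are never heavy, and we never predict them.

Sort the other labels by their new costs and apply Theorem 3.1 with $s=1$. The resulting dimension is $|S|$ for a set $S$ with $\sum_{k\in S}\theta_k<2W$. Thus
$$|S|=\sum_{k\in S}\theta_k+\sum_{k\in S}(1-\theta_k)\le2(V+\delta).$$
Letting $\delta\to0$ gives $\operatorname{CCdim}(\ell)\le2V$.

*Comparison of $V$ and $r$.* Suppose that all costs equal $\lambda$, and put $m=\lceil1/\lambda\rceil-1\ge1$. Then $1/(2\lambda)\le m<1/\lambda$. Draw $m$ independent outcomes from a distribution attaining $V$. Under their empirical distribution, every label that appears is heavy. Taking expectations,
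$$r\ge\sum_k\big(1-(1-\eta_k)^m\big)\ge(1-e^{-1})\sum_k\min\{1,m\eta_k\}\ge\frac{1-e^{-1}}2V.$$
Hence $2V\le7r$.

*Lower bound.* Let $p^\circ$ have a heavy set $S$ of size $r\ge1$. For $z\in\mathbb R^S$ with $\|z\|_\infty=1$, define $p(z)$ as follows. Draw $y$ from $p^\circ$, delete the labels outside $S$, and keep each remaining label $k$ independently with probability $(z_k)_+$. The result lies in $\mathcal Y$, and $p(z)$ is continuous in $z$.

A label with $|z_k|=1$ is heavy under one of $p(z)$ and $p(-z)$, and has probability zero under the other. So these distributions share no optimal set, and Lemma A.1 gives $\operatorname{CCdim}(\ell)\ge r$. ∎

## D Proofs of Section 4

**Proof of Lemma 4.2.** Let $J_0=\{k\in[K]:k>H\}$. For $k\in J_0$ we have $m_k\le H<k$, so $m_k=s/\lambda_k$. The definition of $H$ then gives
$$H\lambda_k/s\ge\log(ek/m_k)\ge\log(ek/H)\ge1.$$
This proves (i) on $J_0$. It also gives
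$$\sum_{k\in J_0}e^{-n_k}\le\frac{H^2}{e^2}\sum_{k>H}\frac1{k^2}\le\frac{1+H}{e^2}\le H.$$
The number of sets $S\subseteq J_0$ with $n(S)\le2D$ is therefore at most
$$\sum_{S\subseteq J_0}e^{2D-n(S)}=e^{2D}\prod_{k\in J_0}(1+e^{-n_k})\le e^{3D}.$$

*Choice of the buckets.* Draw all the $\beta(k,i)$ independently and uniformly from $[q]$. Call $S$ *bad* if its $n(S)$ draws hit fewer than $\frac78n(S)$ distinct buckets.

Suppose that $D<n(S)\le2D$, and expose the draws of $S$ one at a time. Each repeats an earlier bucket with conditional probability at most $2D/q$. A bad set has more than $D/8$ repeats, so $S$ is bad with probability at most $2^{2D}(2D/q)^{D/8}$. Take $q=2^{57}D$. A union bound gives total probability at most $(4e^3/2^7)^D<1$. Fix an outcome in which no set with $D<n(S)\le2D$ is bad.

Let $S_0$ be maximal under inclusion among the bad sets with $n(S_0)\le D$. If there is no such set, take $S_0=\emptyset$. Put $J=J_0\setminus S_0$, which omits at most $H+D$ labels. We claim that
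$$\text{no }S\subseteq J\text{ with }n(S)\le D\text{ is bad}.\tag{8}$$
Otherwise $S\cup S_0$ would be bad, with $n(S\cup S_0)\le2D$. By our choice of buckets it would then satisfy $n(S\cup S_0)\le D$, contradicting the choice of $S_0$.

*Property (ii).* Suppose that $n(S(u))>D$. Since $n_k\le3H\le D/2$, there is $S\subseteq S(u)$ with $D/2<n(S)\le D$. By (8), at most $n(S)/8$ of its draws are repeats. Hence
$$\frac{n(S)}2<\sum_{k\in S}\sum_{i\le n_k}u_{\beta(k,i)}\le\|u\|_1+\frac{n(S)}8.$$
This gives $\|u\|_1>3D/16$, a contradiction.

*Property (iii).* Let $z\in\mathbb R^J$ be supported on $S$. Order $S$ by nonincreasing $\zeta_k=|z_k|/n_k$, and list the draws in this order. Let $\nu_k$ count the draws of label $k$ that repeat an earlier bucket. The triangle inequality in each bucket gives
$$\|M^\top z\|_1\ge\sum_{k\in S}(n_k-2\nu_k)\zeta_k.$$
By (8), we have $\sum\nu_k\le\frac18\sum n_k$ over every initial segment of $S$. Summation by parts gives $\sum_k\nu_k\zeta_k\le\frac18\sum_kn_k\zeta_k$. Therefore $\|M^\top z\|_1\ge\frac34\|z\|_1$.

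The left-hand side is the support function of the compact convex set $\{(Mw)_S:w\in[-1,1]^q\}$. This set therefore contains $[-3/4,3/4]^S$. ∎

**Proof of Theorem 4.3 (i).** The dimension is at most $2q+H+D=O(H)$.

*Range.* For $k\in J$ we have $G_k\in[-5,1]$ and $t_k\in[-7/2,3/2]$. Hence $12g_k+\min\{G_k,t_k\}\in[-5,13]$. Moreover, $t_k>0$ only if $k\in S(u)$. Using $\lambda_k\le sn_k/(2H)$ and Lemma 4.2 (ii),
$$\sum_{k\in J}\lambda_k(t_k)_+\le\frac32\cdot\frac{sD}{2H}.$$
Also $\frac{2s}H\|u\|_1\le\frac{sD}{4H}$. Thus $0\le L_J\le(18+D/H)s\le91s$. Since $0\le L_0\le2s$, we obtain $0\le L\le186s$.

*Labels outside $J$.* The variables of $L_0$ and $L_J$ are separate, so their regrets add. The indicator of $\Gamma^*\setminus J$ is feasible for $L_0$, because $\lambda(\Gamma^*)<s$. Therefore
$$\operatorname{reg}_{L_0}=\sum_{k\notin J}|\eta_k-\lambda_k|\,\big|t_k-\mathbf 1\{k\in\Gamma^*\}\big|.$$
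This is at least half of the contribution of these labels to (2). It remains to prove the same for $J$.

*Decomposition of the risk.* For $k\in J$, define the nondecreasing function
$$\chi_k(G)=\eta_k\min\{G,0\}+(\eta_k-\lambda_k)_+G_+,$$
and set
$$e_k=\lambda_k(t_k)_+-\eta_k\min\{G_k,t_k\}+\chi_k(G_k).$$
On the whole cube $[0,1]^q$, define
$$\Phi(u)=\frac{2s}H\|u\|_1-\sum_{k\in J}\big(12\eta_kg_k+\chi_k(G_k)\big).$$
Then $\mathbb E_pL_J=13s+\Phi(u)+\sum_{k\in J}e_k$.

For all reals $G$ and $t$, we have $\min\{G,t\}\le\min\{G,0\}+\min\{G_+,t_+\}$. Hence
$$e_k\ge\lambda_k(t_k)_+-\eta_k\min\{(G_k)_+,(t_k)_+\}+(\eta_k-\lambda_k)_+(G_k)_+.$$
This implies both
$$e_k\ge0\qquad\text{and}\qquad e_k\ge(\lambda_k-\eta_k)(t_k)_++(\eta_k-\lambda_k)_+(G_k)_+.\tag{9}$$
Direct substitution shows that $e_k=0$ in each of three situations:

- $G_k\le t_k\le0$;
- $G_k>0$, label $k$ is heavy, and $t_k=G_k$;
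- $G_k>0$, label $k$ is not heavy, and $t_k=0$.

*The minimal risk.* Let $u^\circ$ minimize $\Phi$ over the cube. We have $\Phi(0)\le5s$, and $\Phi(u)\ge\frac{2s}H\|u\|_1-13s$ for all $u$. Hence $\|u^\circ\|_1\le9H\le D/8$, so $u^\circ$ is feasible.

Evaluate the $G_k$ at $u^\circ$. By Lemma 4.2 (ii) and (iii), there is $w^\circ\in[-1,1]^q$ such that, for $k\in S(u^\circ)$,
$$(Mw^\circ)_k=\begin{cases}(G_k)_+/2&\text{if }k\text{ is heavy},\\-(G_k)_+/2&\text{otherwise}.\end{cases}$$
Each label of $S(u^\circ)$ is then in one of the three situations. Every other label of $J$ has $G_k\le-2$ and is in the first one. So all the $e_k$ vanish at $(u^\circ,w^\circ)$. It follows that, for every feasible $(u,w)$,
$$\operatorname{reg}_{L_J}=\Phi(u)-\Phi(u^\circ)+\sum_{k\in J}e_k.\tag{10}$$

*The regret bound.* Let $u'$ equal $1$ on all buckets of the labels in $\Gamma^*\cap J$, and equal $u$ elsewhere. Passing from $u$ to $u'$ decreases no $g_k$, and raises $g_k$ to $1$ for each heavy $k\in J$. It increases the $\ell_1$ norm by at most $\sum_{k\in\Gamma^*\cap J}n_k(1-g_k)$.

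For heavy $k\in J$, Lemma 4.2 (i) gives $2sn_k/H\le6\lambda_k\le6\eta_k$. Since $u'$ lies in the cube and the $\chi_k$ are nondecreasing,
$$\Phi(u)-\Phi(u^\circ)\ge\Phi(u)-\Phi(u')\ge\sum_{k\in\Gamma^*\cap J}6\eta_k(1-g_k)=\sum_{k\in\Gamma^*\cap J}\eta_k(1-G_k).\tag{11}$$

By (10) and (11), $\operatorname{reg}_{L_J}$ is at least a sum of nonnegative terms, one for each label of $J$. We bound the terms of the misclassified labels using (9).

- If $k$ is not heavy and $t_k\ge1/2$, its term is $e_k\ge(\lambda_k-\eta_k)/2$.
- If $k$ is heavy and $t_k<1/2$, its term is
$$\eta_k(1-G_k)+e_k\ge(\eta_k-\lambda_k)\big(1-G_k+(G_k)_+-(t_k)_+\big)\ge\frac{\eta_k-\lambda_k}2.$$

Summing and using (2), we get $\operatorname{reg}_\ell\le2(\operatorname{reg}_{L_J}+\operatorname{reg}_{L_0})=\operatorname{reg}_L$. ∎

**Proof of Theorem 4.3 (ii).** Consider a $B$-stable surrogate of dimension $d$. Let $k$ attain the maximum defining $H$, and write $m=m_k\ge1$.

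*Case 1: $k<16m$.* Then $H\le4m$. The $\lfloor m\rfloor$ cheapest labels cost at most $m\lambda_k\le s$, so $N\ge\lfloor m\rfloor\ge m/2$. By Theorem 2.2,
$$d\ge N-1\ge N/2\ge H/16.$$

*Case 2: $k\ge16m$.* Here $m=s/\lambda_k\ge2s$. We first find many labels of comparable cost. Let $k'=\lceil k/2\rceil$. The function $x\mapsto x\log(ek'/x)$ is increasing on $(0,k']$. If $m_{k'}\ge2m$, we would have
$$H\ge2m\log\frac{ek}{4m}>m\log\frac{ek}m=H.$$
So $m_{k'}<2m<k'$, which means $\lambda_{k'}>s/(2m)$. Thus the labels $k',\dots,k$ all have costs in $(s/(2m),\,s/m]$, and there are at least $k/2$ of them.

Put $\rho=\lfloor m/2\rfloor$, so that $\rho\ge s$ and $\rho\ge m/4$. Lemma A.2 gives subsets $S_1,\dots,S_Q$ of these labels, each of size $\rho$, such that $|S_i\triangle S_j|>\rho$ for $i\ne j$ and
$$\log Q\ge\frac m8\log\frac k{4m}\ge\frac H{24}.$$
The last step uses $\log(x/4)\ge\frac13\log(ex)$ for $x\ge16$.

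The vector $(s/\rho)\mathbf 1_{S_i}$ lies in the polytope $P$ of Section B, so it is the mean of some distribution $p^i$. On a label of $S_i\triangle S_j$, any prediction is wrong for one of $p^i$ and $p^j$. This error contributes at least $s/(2m)$ to (2). Write $R_i(u)=\operatorname{reg}_L(u,p^i)$. Stability gives
$$R_i(u)+R_j(u)\ge\rho\cdot\frac s{2m}\ge\frac s8\qquad\text{for all }u\text{ and all }i\ne j.\tag{12}$$

Each $R_i$ is convex and at most $Bs$. Choose $u^i$ with $R_i(u^i)<s/32$, and let $\Pi$ be the convex hull of these points. Put $\delta=1/(32B)$ and $\Pi_i=(1-\delta)u^i+\delta\Pi\subseteq\Pi$. By convexity, $R_i<s/16$ on $\Pi_i$. By (12), the sets $\Pi_i$ are pairwise disjoint.

Comparing volumes in the affine hull of $\Pi$, whose dimension is at most $d$, gives $Q\delta^d\le1$. Therefore
$$d\ge\frac H{24\log(32B)}.$$
Since $B\ge2$, the two cases together prove the claim. ∎
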